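# Log-Concave Priors for Quadratic Functionals in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A function is observed in Gaussian white noise of level $\sigma$, its coefficients lie in the hyperrectangle $|x_j|\le j^{-p}$, and $Q(x)=\sum j^qx_j^2$ is to be estimated. The rate $\sigma$ is known to be attainable exactly when $p\ge q+3/4$. We determine the best rate that a Bayes method can attain when the prior is log-concave but otherwise arbitrary. For $\int f^2$ (the case $q=0$), the rate $\sigma$ requires $p\ge1$. If $p<1$, every sequence of log-concave priors violates the Bernstein–von Mises theorem at a generic fixed function. For every $q>0$, the critical smoothness is instead $p=q+7/8$, and below it the best rate is $\sigma^{8(2p-q-1)/(8p-1)}$. A hierarchical prior attains this rate, and no Gaussian prior or log-concave product prior does. Its optimality rests on the thin-shell inequality for quadratic forms. We also show that, as a source of minimax lower bounds, log-concave priors are equivalent to two-point tests.

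*Key Words and Phrases:* Quadratic functionals, Log-concave priors, Hyperrectangles, Bernstein–von Mises theorem, Modulus of continuity, Thin-shell inequality.

## 1. Introduction

Consider the white noise model $dY(t)=f(t)\,dt+\sigma\,dW(t)$ on $[0,1]$. In an orthonormal basis it reads

$$y_j=x_j+\sigma z_j\qquad(j=1,2,\dots),\tag{1.1}$$

with independent standard normal $z_j$. The functional and the constraint are

$$Q(x)=\sum_{j\ge1}j^qx_j^2,\qquad \Sigma=\{x:|x_j|\le j^{-p}\},\qquad q\ge0,\quad 2p>q+1.\tag{1.2}$$

The case $q=0$ is $\int f^2$, and positive $q$ gives squared Sobolev norms. All rates in this paper belong to one family. For $0\le\gamma\le1$, put

$$m_\gamma=\sigma^{-2/(2p-\gamma)},\qquad \varepsilon_\gamma=m_\gamma^{\,q+1-2p}=\sigma^2m_\gamma^{\,q+1-\gamma}=\sigma^{\frac{2(2p-q-1)}{2p-\gamma}}.\tag{1.3}$$

Then $\varepsilon_\gamma=o(\sigma)$ if and only if $p>q+1-\gamma/2$. Fan (1988, 1991) proved that the minimax root mean squared error is of order $\sigma+\varepsilon_{1/2}$. See also Ibragimov *et al* (1986) and Donoho and Nussbaum (1990).

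Fan's lower bound uses a prior on the vertices of a hypercube. He points out that two simpler devices fail when $p<q+3/4$. One is to restrict the problem to a line segment. The other, which he calls the intuitive Bayes method, is to use the uniform prior on $\Sigma$ or another product prior.

The uniform laws on a segment and on $\Sigma$ are both log-concave. So are Gaussian process priors, Laplace and Besov priors, and uniform laws on arbitrary convex bodies, many of which have strongly dependent coordinates. This suggests two questions. How large a lower bound can a log-concave prior give? And how well can the posterior of the best log-concave prior estimate $Q$?

The second question has been studied for particular priors. Stein (1959) observed that the flat prior badly overestimates a squared norm. Ritov *et al* (2014) showed that the priors usually used for estimating $f$ can miss the parametric rate for $\int f^2$, and they constructed a specially tailored remedy. Castillo and Rousseau (2015) proved a Bernstein–von Mises theorem for $\int f^2$ under product priors. For Sobolev smoothness between $1/4$ and $1/2$, their posterior must be shifted by a bias term, and they left open whether some prior avoids the shift. Lower bounds for whole classes of convex or Gaussian procedures are known for estimating the full parameter (Celentano and Montanari (2022), Agapiou and Wang (2024)). We know of no earlier bound that covers all log-concave priors for a quadratic functional.

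Table 1.1 gives the answers. Each quantity is of order $\sigma+\varepsilon_\gamma$, except for an extra factor $\sqrt{\log(1/\sigma)}$ in the first row at $p=q+1/2$. The last three rows hold both for the posterior mean of $Q$ and for a draw from its posterior.

**Table 1.1: Rates for the root mean squared error**

| Quantity | $\gamma$ | Of order $\sigma$ iff |
|---|---|---|
| Largest Bayes risk of a log-concave prior on $\Sigma$ | $1$ | $p>q+1/2$ |
| Minimax risk (Fan) | $1/2$ | $p\ge q+3/4$ |
| Maximum risk under the best log-concave prior, $q>0$ | $1/4$ | $p\ge q+7/8$ |
| The same, $q=0$ | $0$ | $p\ge1$ |
| The same, any $q$, if the prior is also Gaussian, a product, or carried by $2\Sigma$ | $0$ | $p\ge q+1$ |

A *prior* is a Borel probability $\pi$ on $\ell^2$ with $\int Q\,d\pi<\infty$. It may depend on $\sigma$, $p$ and $q$, but not on the data. It is *log-concave* if all its finite-dimensional marginals are log-concave, possibly on affine subspaces. We write $u$ for the parameter in the Bayes model, $\hat Q=E[Q(u)\mid y]$ for the Bayes estimate, and $U$ for a draw from the posterior.

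The symbols $P_x$ and $E_x$ refer to (1.1) together with this draw, and $\|X\|_x=(E_xX^2)^{1/2}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ without a subscript is the Hilbert–Schmidt norm. Constants $c,C>0$ never depend on $\sigma$, on the prior or on a dimension. Throughout, $\sigma$ is small.

We use three inequalities. Let $y^{(n)}=(y_1,\dots,y_n)$. For a log-concave prior, the posterior of $u^{(n)}$ given $y^{(n)}$ is a log-concave measure multiplied by a Gaussian density. By Brascamp and Lieb (1976),

$$\operatorname{Var}\big(g(u^{(n)})\mid y^{(n)}\big)\le\sigma^2E\big[|\nabla g(u^{(n)})|^2\mid y^{(n)}\big].\tag{1.4}$$

By Borell (1974), a nonnegative quadratic form $A$ of a log-concave vector $X$ satisfies

$$EA(X)^2\le C\,(EA(X))^2.\tag{1.5}$$

Finally, Letwin (2026, Theorem 1.2) proved that $\operatorname{Var}\langle X,BX\rangle\le8\|B\|^2$ for isotropic log-concave $X$ and symmetric $B$. This extends the thin-shell theorem of Klartag and Lehec (2025). After a linear change of variables and symmetrization, it gives

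$$\operatorname{Var}\langle\xi,B\xi\rangle\le8\,\|\Gamma^{1/2}B\Gamma^{1/2}\|^2\tag{1.6}$$

for every square matrix $B$ and every centered log-concave $\xi$ with covariance $\Gamma$. Only the lower bound with $\gamma=1/4$ uses (1.6).

**Contents of paper.** Section 2 treats the Bayes risk. Section 3 bounds the bias of every log-concave Bayes estimate from below, and Section 4 constructs priors attaining the bounds. Section 5 shows that for $\int f^2$ the failure occurs at fixed functions, and that it disappears without log-concavity. The remaining proofs are in Section 6.

## 2. Log-concave priors as lower bounds

Let $T$ be any bounded Borel functional on $\Sigma$. Its modulus of continuity is

$$b=b_T(\sigma)=\sup\{|T(x)-T(x')|:x,x'\in\Sigma,\ |x-x'|\le\sigma\}.$$

This is the order of the lower bound obtained by testing two points. Let $\mathcal B_T(\pi)=E\operatorname{Var}(T(u)\mid y)$ be the Bayes risk. Its square root is a seminorm in $T$, dominated by the $L^2(\pi)$ norm.

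Since $\Sigma$ is convex, $|T(x)-T(x')|\le b(1+|x-x'|/\sigma)$. Hence

$$T_1(x)=\inf_{x'\in\Sigma}\{T(x')+b|x-x'|/\sigma\}$$

is $(b/\sigma)$-Lipschitz on $\ell^2$, and $0\le T-T_1\le b$ on $\Sigma$. Let $\pi$ be log-concave and carried by $\Sigma$. By (1.4), the functional $T_1(u_1,\dots,u_n,0,\dots)$ has Bayes risk at most $b^2$. Letting $n\to\infty$, so does $T_1$. The constant $b/2$ estimates $T-T_1$ within $b/2$. This proves the first part of the following theorem.

**Theorem 1.** *For every log-concave prior on $\Sigma$, $\mathcal B_T(\pi)\le\frac94b_T^2(\sigma)$. For $T=Q$, the supremum over such priors is at least $b_Q^2(\sigma)/20$, and*

$$b_Q^2(\sigma)\asymp\sigma^2\sum_{j\le m_1}j^{2q-2p}.\tag{2.1}$$

Thus, when $p<q+3/4$, no log-concave prior on $\Sigma$ gives the minimax rate as a lower bound, however its coordinates depend on each other.

## 3. Bias of log-concave Bayes estimates

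The expectation of a nearly unbiased estimate of $Q$ must curve upward in many directions. We show that, for a log-concave Bayes estimate, this is possible only where the expectation is already large.

Fix a log-concave prior and $M\le n$. Let $Q_M(u)=\sum_{j\le M}j^qu_j^2$, and put

$$F=F_{n,M}=E[Q_M(u)\mid y^{(n)}],\qquad G(x)=E_xF,\qquad \Gamma=\operatorname{Cov}(u^{(n)}\mid y^{(n)}).$$

**Lemma 3.1.** *For every $x\in\ell^2$:*

*(i) $|\nabla G(x)|\le CG(x)/\sigma$ and $E_xF^2\le CG(x)^2$.*

*(ii) $E_x\|P\Gamma P\|^2\le e^{16}\|E_xP\Gamma P\|^2$ for every fixed orthogonal projection $P$ of $\mathbb R^n$.*

*(iii) $F_{n,n}\to\hat Q$ in $L^1(P_x)$, and $E_x\hat Q^2\le E_xQ(U)^2\le C(E_x\hat Q)^2$.*

**Lemma 3.2.** *Let $2m\le M$, and let $V$ be spanned by at least $m/2$ of the coordinate vectors with index in $(m,2m]$. Suppose that $\nabla^2G(x)\succeq m^qI$ as a quadratic form on $V$. Then:*

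*(i) $G(x)\ge\frac18(m/M)^{q/2}\sigma^2m^{q+1}$.*

*(ii) $G(x)\ge\frac18\sigma^2m^{q+1}$ if the prior is Gaussian or a product.*

*(iii) $G(x)\ge c\,\sigma^2m^{q+3/4}$.*

We distinguish two cases.

**Case I** ($\gamma=0$). The prior is log-concave, and at least one of the following holds: $q=0$; the prior is Gaussian; it is a product; it is carried by $K\Sigma$ for a fixed $K\ge1$.

**Case II** ($\gamma=1/4$). The prior is an arbitrary log-concave law and $q>0$.

Take $m=\lceil\beta m_\gamma\rceil$, with $\beta$ a large constant, and put $t=(2m)^{-p}$ and $\Delta=m^{q+1}t^2\asymp\varepsilon_\gamma$. The hypercube

$$\mathcal C=\{x:|x_j|\le t\text{ for }m<j\le2m,\ x_j=0\text{ otherwise}\}$$

lies in $\Sigma$, and $Q\le2^q\Delta$ on it.

For priors carried by $K\Sigma$, take $M=Lm$. Here the integer $L\ge2$ depends only on $K,p,q$ and is chosen so that $K^2\sum_{j>M}j^{q-2p}\le\Delta/16$. In all other cases take $M=n$. Either way,

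$$G(x)\le E_xF_{n,n}\le G(x)+\Delta/16.\tag{3.1}$$

At a point satisfying the hypothesis of Lemma 3.2, the appropriate part of that lemma gives

$$G(x)\ge c\,\sigma^2m^{q+1-\gamma}\ge c\,\beta^{2p-\gamma}\Delta>2^q\Delta,\tag{3.2}$$

once $\beta$ is large enough.

Suppose that $E_0\hat Q<\Delta/8$. Then $G(0)<\Delta/8$ for large $n$. Let $x^*$ minimize $G-Q/2$ over $\mathcal C$, so that

$$G(x^*)\le\Delta/8+Q(x^*)/2\le2^q\Delta.\tag{3.3}$$

On the span of the coordinates in $(m,2m]$ with $|x_j^*|<t$, the second-order condition for a minimum gives $\nabla^2G(x^*)\succeq m^qI$. By (3.2) and (3.3), there are fewer than $m/2$ such coordinates. Therefore $Q(x^*)\ge\Delta/2$. Now (3.1) and (3.3) give $E_{x^*}F_{n,n}\le\frac78Q(x^*)$.

Let $n\to\infty$ along a subsequence on which $x^*$ converges, and use Lemma 3.1(i) and (iii). We obtain the alternative

$$E_0\hat Q\ge\Delta/8,\quad\text{or}\quad E_x\hat Q\le\tfrac78Q(x)\ \text{ for some }x\in\mathcal C\text{ with }Q(x)\ge\Delta/2.\tag{3.4}$$

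The nonnegative variables $\hat Q$ and $Q(U)$ have the same mean. In the first alternative, each exceeds $\Delta/16$ with $P_0$-probability at least $c$, by Lemma 3.1(iii) and the Paley–Zygmund inequality. In the second, each is below $\frac{15}{16}Q(x)$ with $P_x$-probability at least $1/15$, by Markov's inequality. We have proved:

**Theorem 2.** *In Cases I and II, with the corresponding $\gamma$,*

$$\sup_{x\in\Sigma}|E_x\hat Q-Q(x)|\ge c\,\varepsilon_\gamma .$$

*Moreover, both for $X=\hat Q$ and for $X=Q(U)$,*

$$\sup_{x\in\Sigma}P_x\{|X-Q(x)|\ge c\,\varepsilon_\gamma\}\ge c.$$

## 4. Priors attaining the bounds

In Case I, uniform and Gaussian priors suffice. Case II needs a different construction. Its idea is to shrink the high frequencies strongly, so that they contribute little to $Q(U)$, and to record their energy in one remote coordinate.

The exponent has a simple heuristic explanation. A posterior variance $\sigma^2v$ in each of $m$ coordinates adds about $\sigma^2mv$ to their squared norm. Under a log-concave prior, their common scale reveals the signal energy to within about $\sigma^2\sqrt m/v$. These errors balance at $v=m^{-1/4}$.

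Let $q>0$ and $p\le q+1$. Put

$$m=\lceil m_{1/4}\rceil,\qquad k=\lceil m^{(q+3/4)/(q+1)}\rceil,\qquad J=\{k+1,\dots,m\},\qquad \ell_j=(j/m)^q.$$

Choose $N>m$ with $N^q\ge10m^{q+5/4}$ and $N^{-p}\le\sigma$. This is where $q>0$ is needed. Define the prior $\pi^*$ as follows.

1. For $j\le k$, the $u_j$ are uniform on $[-2j^{-p},2j^{-p}]$, independent of each other and of all variables below.
2. A hyperparameter $r$ has density proportional to $e^{-5r^2/2}$ on $[1,\sqrt m]$. Set $v=m^{-1/4}+m^{-3/4}r$.
3. Given $r$, the $u_j$ with $j\in J$ are independent $N(0,\sigma^2\ell_jv)$.
4. Given $r$, and independently of step 3, $w$ has density $2r^{1-r}w^{2r-1}$ on $(0,\sqrt r)$. Set $u_N=\sigma(10m^{q+3/4}N^{-q})^{1/2}w$.
5. All other coordinates are zero.

To see that $\pi^*$ is log-concave, note that $(u_J,r,w)$ ranges over a convex set. Up to a constant, its negative log density is

$$\sum_{j\in J}\frac{u_j^2}{2\sigma^2\ell_jv}+\Big[\frac{|J|}2\log v+\frac52r^2+(r-1)\log r-(2r-1)\log w\Big].$$

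The sum is jointly convex in $(u_J,v)$. For the bracket, the second derivative in $r$ is at least $9/2$, because $v\ge m^{-1/4}$. The second derivative in $w$ is $(2r-1)/w^2$, and the mixed derivative is $-2/w$. Since $\frac92(2r-1)>4$, the bracket is convex. Marginals of log-concave laws are log-concave (Prékopa (1973)), which proves the claim.

**Theorem 3.** *Consider either of the following choices.*

*(i) $\gamma=0$ and $k=\lceil m_0\rceil$. The prior is uniform on $K\Sigma$ with $K>1$, or standard normal in the first $k$ coordinates and zero in the rest.*

*(ii) $\gamma=1/4$, $q>0$, $p\le q+1$, and the prior is $\pi^*$.*

*Then the posterior draw can be realized so that*

$$Q(U)=Q(x)+2\sigma\sum_{j\le k}j^qx_j(z_j+z_j')+R,\qquad\sup_{x\in\Sigma}\|R\|_x\le C\varepsilon_\gamma,\tag{4.1}$$

*where the $z'_j$ are independent standard normal variables, independent of $y$.*

The linear term in (4.1) has norm at most $\sigma(8\sum_{j\le k}j^{2q-2p})^{1/2}$. This is $O(\sigma)$ if $p>q+1/2$. Otherwise it is $O(\varepsilon_\gamma m_\gamma^{(\gamma-1)/2}\sqrt{\log m_\gamma})=o(\varepsilon_\gamma)$. Also, Jensen's inequality gives $\|\hat Q-Q(x)\|_x\le\|Q(U)-Q(x)\|_x$.

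For $p>q+1/2$, call a family of priors *efficient* if (4.1) holds with $k=\infty$ and $\sup_\Sigma\|R\|_x=o(\sigma)$. This is a uniform Bernstein–von Mises property. It implies that $\hat Q$ has the efficient expansion $Q(x)+2\sigma\sum j^qx_jz_j$, and that the posterior law of $(Q(U)-\hat Q)/\sigma$ approaches $N(0,4\sum j^{2q}x_j^2)$.

By Theorem 1, no estimate has maximum error $o(\sigma)$. Combining this with Theorems 2 and 3, and using choice (i) when $p>q+1$, we get:

**Corollary 4.1.** *Let $X$ be $\hat Q$ or $Q(U)$. Then*

$$\inf_{\pi\ \text{log-concave}}\ \sup_{x\in\Sigma}\|X-Q(x)\|_x\asymp\begin{cases}\sigma+\sigma^{2-1/p},&q=0,\\[2pt] \sigma+\sigma^{8(2p-q-1)/(8p-1)},&q>0.\end{cases}$$

*For $q=0$, an efficient log-concave family exists if and only if $p>1$. For $q>0$, one exists if and only if $p>q+7/8$. If the priors must also be Gaussian, or products, or carried by $2\Sigma$, the rate is $\sigma+\sigma^{(2p-q-1)/p}$ and the condition is $p>q+1$.*

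**Example 1.** Take $q=2$, which corresponds to $\int(f')^2$, and $p=23/8$. The minimax rate is $\sigma$, and $\pi^*$ attains it. No Gaussian prior, whatever its mean and covariance, does better than $\sigma^{22/23}$. At $p=11/4$ the minimax rate is still $\sigma$, but the best log-concave rate is $\sigma^{20/21}$.

**Remark.** The prior $\pi^*$ is designed to show that Theorem 2 is sharp, and is not proposed for practical use. It is not carried by any fixed multiple of $\Sigma$. By Case I, this is necessary for any log-concave prior that improves on $\varepsilon_0$.

## 5. Failure at a fixed function

The points in (3.4) lie near the origin and change with $\sigma$. One might hope that the posterior still behaves well at each fixed $f\ne0$. For $\int f^2$ it does not. We make no corresponding claim for $q>0$. Give $\Sigma$ the $\ell^2$ topology, in which it is compact.

**Theorem 4.** *Let $q=0$ and $1/2<p<1$, and let $X$ be $\hat Q$ or $Q(U)$. For every nonempty relatively open $O\subset\Sigma$ there is $c>0$ such that*

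$$\lim_{\sigma\to0}\ \inf_{\pi\ \text{log-concave}}\ \sup_{x\in O}P_x\{|X-Q(x)|>c\,\sigma^{2-1/p}\}=1.\tag{5.1}$$

*Moreover, let $\sigma_i\to0$, let $\pi_i$ be any log-concave priors, and let $\delta_i=o(\sigma_i^{2-1/p})$. Then, for all $x$ in a dense $G_\delta$ subset of $\Sigma$,*

$$\limsup_{i\to\infty}P_x\{|X_i-Q(x)|>\delta_i\}=1.$$

Since $p<1$, we may take $\delta_i/\sigma_i\to\infty$. Every Sobolev space of order below $1/2$ contains $\Sigma$ for some $p<1$. The question of Castillo and Rousseau therefore has a negative answer among log-concave priors.

The obstruction is log-concavity itself. A classical scale mixture, of the type used by Strawderman (1971), removes it.

**Proposition 5.1.** *Let $q=0$ and $k=\lceil m_{1/2}\rceil$. Let $\tau$ have density $2\tau$ on $(0,1)$. Given $\tau$, let $u_1,\dots,u_k$ be independent $N(0,\sigma^2(1-\tau)/\tau)$, and let the other coordinates vanish. Then (4.1) holds with $\gamma=1/2$. In particular, the posterior attains the minimax rate, and the family is efficient for $p>3/4$.*

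## 6. Proofs

### Proof of Theorem 1

It remains to prove the statements about $Q$. Take $x,x'\in\Sigma$ with $|x-x'|\le\sigma$, and put the uniform prior on the segment joining them. Along the segment, $Q$ is a quadratic polynomial whose odd part about the midpoint is linear. Its prior variance is therefore at least $(Q(x)-Q(x'))^2/12$.

A sufficient statistic is $N(\theta,1)$, with $\theta$ in an interval of length at most one. The pointwise minimum of these densities has integral at least $P(|z_1|\ge1/2)>0.6$. So the Bayes risk is at least $0.6$ times the prior variance, which gives $b_Q^2/20$.

For (2.1), let $A_m=\sum_{j\le m}j^{2q-2p}$, so that $A_m\ge cm^{2q-2p+1}$. Take $m=\lfloor c'm_1\rfloor$ with $c'$ small enough that $\sigma m^q\le A_m^{1/2}$. By the Cauchy–Schwarz inequality,

$$b_Q(\sigma)\le2\sigma A_m^{1/2}+\sum_{j>m}j^{q-2p}\le C\sigma A_m^{1/2}.$$

Conversely, let $x_j=j^{-p}$. Let $h_j=\sigma j^{q-p}A_m^{-1/2}$ for $j\le m$ and $h_j=0$ otherwise. Then $|h|=\sigma$ and $0\le h_j\le x_j$. Hence $Q(x)-Q(x-h)\ge\sum j^qx_jh_j=\sigma A_m^{1/2}$. Changing $m$ by a constant factor does not change the order of $A_m$. ∎

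### Proof of Lemma 3.1

Dividing $x$, $y$ and $u$ by $\sigma$, we may assume $\sigma=1$. Let $\xi=u^{(n)}-E[u^{(n)}\mid y^{(n)}]$. In this proof and the next, moments without a subscript are posterior moments given $y^{(n)}$, unless stated otherwise. The posteriors form an exponential family in $y^{(n)}$, so

$$\nabla F=\operatorname{Cov}(Q_M,\xi),\qquad\nabla^2F=\operatorname{Cov}(Q_M,\xi\xi^T),\qquad\partial_i\Gamma=E[\xi_i\,\xi\xi^T].\tag{6.1}$$

By (1.4), $\Gamma\preceq I$. Hence the posterior mean is Lipschitz, and, by log-concavity, each moment of $\xi$ is bounded in $y^{(n)}$. Thus $F$, $\Gamma$ and their derivatives grow at most polynomially. This justifies the differentiations below.

Write $H_tS(x)=E\,S(x+\sqrt t\,z)$, with expectation over a standard normal $z$, for scalar or matrix functions $S$. We first note that

$$\sum_i\|\partial_iH_tS\|^2\le A\|H_tS\|^2\ \text{ everywhere, for }0\le t\le1\quad\Longrightarrow\quad H_1\|S\|^2\le e^A\|H_1S\|^2.\tag{6.2}$$

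Indeed, $\phi(t)=H_t\|H_{1-t}S\|^2$ satisfies $\phi'(t)=H_t\sum_i\|\partial_iH_{1-t}S\|^2\le A\phi(t)$.

(i) By (6.1), (1.5) and $\Gamma\preceq I$, we have $|\nabla F|\le CF$. Averaging gives $|\nabla H_tF|\le CH_tF$. Now use (6.2) and $G=H_1F$.

(ii) We control a squared covariance through third moments, as is done in stochastic localization (Eldan (2013), Lee and Vempala (2017)). Here, however, the data follow $P_x$ rather than the Bayes marginal.

Let $S=P\Gamma P$. For vectors $a,b_1,\dots,b_n$, let $B$ have rows $(Pb_i)^T$. By (6.1), (1.6) and $\Gamma\preceq I$,

$$\sum_i\langle a,(\partial_iS)b_i\rangle=\operatorname{Cov}\big(\langle a,P\xi\rangle,\langle\xi,B\xi\rangle\big)\le\Big(8\,\langle a,Sa\rangle\sum_i\langle b_i,Sb_i\rangle\Big)^{1/2}.\tag{6.3}$$

By the Cauchy–Schwarz inequality, the bound between the outer terms also holds with $H_tS$ in place of $S$.

Fix a point. Let $H_tS$ have eigenvalues $s_1\ge\dots\ge s_n\ge0$ there, with orthonormal eigenvectors $e_\alpha$. Put $D_{i\alpha\beta}=\langle e_\alpha,(\partial_iH_tS)e_\beta\rangle$. Apply the bound with $a=e_\alpha$ and $b_i=\sum_{\beta\ge\alpha}D_{i\alpha\beta}e_\beta$. Since $s_\beta\le s_\alpha$ for $\beta\ge\alpha$, it gives

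$$\sum_i\sum_{\beta\ge\alpha}D_{i\alpha\beta}^2\le8s_\alpha^2.$$

Sum over $\alpha$ and use $D_{i\alpha\beta}=D_{i\beta\alpha}$. The hypothesis of (6.2) follows with $A=16$.

(iii) Since $\int Q\,d\pi<\infty$, martingale convergence gives $F_{n,n}\to\hat Q$ in $L^1$ of the Bayes marginal. The laws $P_x$, $x\in\ell^2$, are equivalent to each other and hence to this marginal. So the convergence holds in $P_x$-probability.

By (i) and the Paley–Zygmund inequality, $P_x\{F_{n,n}\ge\frac12E_xF_{n,n}\}\ge c$. Hence the means are bounded, and by (i) so are the second moments. This gives convergence in $L^1(P_x)$. Fatou's lemma then gives $E_x\hat Q^2\le C(E_x\hat Q)^2$.

Finally, (1.5) gives $E[Q_M^2\mid y^{(n)}]\le CF_{n,M}^2$. Let $n\to\infty$ and then $M\to\infty$ to get $E[Q^2\mid y]\le C\hat Q^2$. The first inequality in (iii) is Jensen's. ∎

### Proof of Lemma 3.2

Again take $\sigma=1$. The rescaling divides $G$ by $\sigma^2$ and leaves its Hessian unchanged. Let $P$ project onto $V$, and let $d=\dim V$. For every projection $P'$ onto a subspace of $V$, the hypothesis and (6.1) give

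$$m^q\operatorname{rank}P'\le E_x\operatorname{Cov}(Q_M,|P'\xi|^2).\tag{6.4}$$

Also, $\operatorname{tr}P\Gamma P\le m^{-q}F$.

(i) By (1.4), $\operatorname{Var}Q_M\le4M^qF$ and $\operatorname{Var}|P\xi|^2\le4m^{-q}F$. So (6.4) with $P'=P$ yields $m^{q+1}/2\le4(M/m)^{q/2}G(x)$.

(ii) Take $P'=P$. For a product prior, the covariance in (6.4) is $\sum j^q\operatorname{Cov}(u_j^2,\xi_j^2)$, summed over the coordinates of $V$. By (1.4), this is at most $4F$. For a Gaussian prior, let $\Lambda$ be the matrix of $Q_M$. The covariance is then $2\operatorname{tr}(\Lambda\Gamma P\Gamma)\le2\operatorname{tr}\Lambda\Gamma\le2F$.

(iii) Write $G=G(x)$. The matrix $E_xP\Gamma P$, viewed on $V$, has trace at most $m^{-q}G$. At least $d/2$ of its eigenvalues are therefore at most $2m^{-q}G/d$. Let $P'$ project onto the corresponding eigenvectors. Then

$$\|E_xP'\Gamma P'\|^2\le2m^{-2q}G^2/d.$$

By (1.5) and (1.6), the covariance in (6.4) is at most $CF\|P'\Gamma P'\|$. The Cauchy–Schwarz inequality and Lemma 3.1(i), (ii) give

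$$m^qd/2\le CG\,\|E_xP'\Gamma P'\|\le CG^2m^{-q}d^{-1/2}.$$

Thus $G\ge c\,m^qd^{3/4}$, and $d\ge m/2$. ∎

### Proof of Theorem 3

In this proof and that of Proposition 5.1, $O(\cdot)$ for a random variable refers to $\|\cdot\|_x$, uniformly in $x\in\Sigma$.

(i) Put $U_j^*=y_j+\sigma z_j'$. Under the uniform prior, set $U_j=U_j^*$ if $|U_j^*|\le Kj^{-p}$, and otherwise draw $U_j$ afresh from its posterior. This produces a posterior draw. On the second event,

$$|U_j|\le|U_j^*|\le\frac K{K-1}|U_j^*-x_j|.$$

Therefore

$$U_j^2=x_j^2+2\sigma x_j(z_j+z_j')+O(\sigma^2).\tag{6.5}$$

Under the Gaussian prior, $U_j=sy_j+\sqrt s\,\sigma z_j'$ for $j\le k$, where $s=(1+\sigma^2)^{-1}$. So (6.5) holds again.

Multiply (6.5) by $j^q$ and sum over $j\le k$. The remainder is $O(\sigma^2k^{q+1})$. The coordinates $j>k$ contribute $O(k^{q+1-2p})$ to both $Q(U)$ and $Q(x)$. Both terms are $O(\varepsilon_0)$.

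(ii) Write $\varepsilon=\varepsilon_{1/4}$. The choices of $k$ and $m$ give

$$\varepsilon\asymp\sigma^2k^{q+1}\asymp\sigma^2m^{q+3/4}\asymp m^{q+1-2p}.$$

The coordinates $j\le k$ are handled by (6.5), and $\sum_{j>m}j^qx_j^2\le C\varepsilon$. It remains to prove that

$$\sum_{j\in J}j^qU_j^2+N^qU_N^2-\sum_{j\in J}j^qx_j^2=O(\varepsilon).\tag{6.6}$$

Let $Y_j=y_j/\sigma$. By the choice of $N$, we have $0\le u_N\le\sigma$ and $|x_N|\le\sigma$. So the posterior of $(u_J,r,w)$ given $(y_J,y_N)$ has density at most $e^{|Y_N|+1/2}$ with respect to its posterior given $y_J$ alone. This factor is independent of $y_J$ under $P_x$ and has bounded expectation. It is therefore enough to prove (6.6) for the posterior given $y_J$.

Put $D=\sigma^{-2}\sum_J\ell_jx_j^2$ and $Z=\sum_J\ell_jY_j^2$. Since $m/k\le m^{1/(4q+4)}$ and $2p-q-1\le q+1$,

$$D\le C\sigma^{-2}m^{-q}k^{q+1-2p}\le Cm^{3/4}(m/k)^{2p-q-1}\le Cm.$$

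The variance of $Z$ is at most $2m+4D$. Hence

$$Z=O(m),\qquad\sum_J\ell_j(Y_j^2-1)=D+O(\sqrt m).\tag{6.7}$$

Given $r$ and $y_J$, we have $U_j/\sigma=s_jY_j+\sqrt{s_j}\,\zeta_j$, where the $\zeta_j$ are standard normal and $s_j=\ell_jv/(1+\ell_jv)$. Since $v\le2m^{-1/4}$,

$$\sum_Jj^qU_j^2\le2\sigma^2m^q\Big(v^2Z+v\sum_J\zeta_j^2\Big)=O(\varepsilon).\tag{6.8}$$

The posterior density of $r$ on $[1,\sqrt m]$ is proportional to $e^{-\Psi}$, where

$$\Psi(r)=\frac52r^2+\frac12\sum_J\Big[\log(1+\ell_jv)+\frac{Y_j^2}{1+\ell_jv}\Big].$$

Differentiation gives $\Psi''\ge5-\frac12m^{-1/2}\ge1$, and

$$\Big|\Psi'(r)-5r+\frac1{2m^{3/4}}\sum_J\ell_j(Y_j^2-1)\Big|\le\frac{v(m+2Z)}{2m^{3/4}}\le1+\frac{2Z}m.$$

Let $r_0=1+D/(10m^{3/4})$, which lies in $[1,\sqrt m]$ for small $\sigma$. By (6.7), $\Psi'(r_0)=O(1)$.

Integration by parts gives $E[(r-r_0)\Psi'(r)\mid y_J]\le1$, because both boundary terms are nonpositive. Since $\Psi''\ge1$, it follows that

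$$E[(r-r_0)^2\mid y_J]\le2+\Psi'(r_0)^2.$$

Thus $r=r_0+O(1)$. Given $r$, the law of $w$ is not affected by $y_J$, and $w^2=re^{-\zeta/r}$ with $\zeta$ standard exponential. So $0\le r-w^2\le\zeta$. Consequently,

$$N^qU_N^2=10\sigma^2m^{q+3/4}\big(r_0+O(1)\big)=\sigma^2m^qD+O(\varepsilon)=\sum_Jj^qx_j^2+O(\varepsilon).$$

Together with (6.8), this proves (6.6). ∎

### Proof of Theorem 4

For $q=0$, (1.4) gives $\operatorname{Var}(Q_n\mid y^{(n)})\le4\sigma^2F_{n,n}$ and $\Gamma\preceq\sigma^2I$. Since $\nabla F_{n,n}=\sigma^{-2}\operatorname{Cov}(Q_n,u^{(n)}\mid y^{(n)})$, we get $|\nabla F_{n,n}|\le2\sqrt{F_{n,n}}$. Thus $\sqrt{F_{n,n}}$ is $1$-Lipschitz in the data. The value $1$ of this constant is essential below.

Put $g(x)=E_x\hat Q^{1/2}$. By Lemma 3.1(iii), $\sqrt{F_{n,n}}\to\hat Q^{1/2}$ in $L^2(P_x)$. The Gaussian Poincaré inequality therefore gives $\|\hat Q^{1/2}-g(x)\|_x\le\sigma$.

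Passing to the limit in (1.4) also gives $\operatorname{Var}(|u|\mid y)\le\sigma^2$. With $\mu=E[|u|\mid y]\le\hat Q^{1/2}$, this implies

$$E\big[(|u|-\hat Q^{1/2})^2\mid y\big]=2\hat Q^{1/2}(\hat Q^{1/2}-\mu)\le2(\hat Q-\mu^2)\le2\sigma^2.$$

Hence, for both choices of $X$,

$$\|\sqrt X-g(x)\|_x\le3\sigma.\tag{6.9}$$

Choose a finitely supported $a\ne0$ and $0<\eta\le1/2$ such that $a$ and $(1+\eta)a$ lie in $O$. Put

$$\theta=\sqrt\eta/2,\qquad m=\lfloor(\theta\sigma)^{-1/p}/2\rfloor,\qquad h=m\theta^2\sigma^2\asymp\sigma^{2-1/p}.$$

Let $x'$ be obtained from $(1+\eta)a$ by setting the coordinates in $(m,2m]$ to $\pm\theta\sigma$, with independent random signs. For small $\sigma$, every value of $x'$ lies in $O$, and $|x'|^2=(1+\eta)^2|a|^2+h\le4|a|^2$. Therefore

$$|x'|-|a|\ge\eta|a|+\frac h{4|a|}.\tag{6.10}$$

The $\chi^2$ divergence of $\frac12N(\theta,1)+\frac12N(-\theta,1)$ from $N(0,1)$ is $\cosh\theta^2-1$. The Kullback–Leibler divergence is thus at most $\log\cosh\theta^2\le\theta^4/2$. By Talagrand's (1996) inequality $W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$, the two laws have a coupling with mean squared distance at most $\theta^4$.

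We can therefore couple the data $y$ under $a$ and the data $y'$ under the random $x'$ so that

$$E|y'-y|\le(\eta^2|a|^2+\theta^2h)^{1/2}\le\eta|a|+\frac h{8|a|}.$$

Use the Lipschitz property and let $n\to\infty$. The average of $g(x')-g(a)$ is then at most $\eta|a|+h/(8|a|)$. Comparing with (6.10), we find a point $x$, equal to $a$ or to a value of $x'$, with

$$\big|g(x)-|x|\big|\ge\frac h{16|a|}.$$

At this point $|X-Q(x)|\ge|a|\,\big|\sqrt X-|x|\big|$. By (6.9) and Chebyshev's inequality, this exceeds $h/32$ with probability at least $1-C\sigma^2/h^2$. Since $p<1$, we have $\sigma/h\to0$, and (5.1) follows.

For each $i$, the map $x\mapsto P_x\{|X_i-Q(x)|>\delta_i\}$ is lower semicontinuous. This is because $Q$ is continuous and $P_x$ is continuous in total variation. So the sets

$$\bigcup_{i\ge l}\big\{x\in\Sigma:P_x\{|X_i-Q(x)|>\delta_i\}>1-1/l\big\},\qquad l=1,2,\dots,$$

are open. They are dense by (5.1), and Baire's theorem completes the proof. ∎

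### Proof of Proposition 5.1

Let $Y=y^{(k)}/\sigma$ and $Z=|Y|^2$. Given the data, $\tau Z$ is a $\chi^2_{k+4}$ variable conditioned to lie below $Z$. We claim that $\rho=\tau Z-k$ is $O(\sqrt k)$. For its positive part, this follows from stochastic domination by $\chi^2_{k+4}$.

For the negative part, let $Z'=\min(Z,k)$. Then $\tau Z$ stochastically dominates a $\chi^2_{k+4}$ variable $\omega$ conditioned to lie below $Z'$. The negative log density $\Psi$ of $\omega$ satisfies

$$\Psi'(\omega)=\frac{\omega-k-2}{2\omega}\le\frac{\omega-Z'}{2k}.$$

Integration by parts gives $E[(\omega-Z')\Psi'(\omega)\mid y]\le1$, so $E[(\omega-Z')^2\mid y]\le2k$. Also $E_x(k-Z')^2\le2k$, since $Z$ stochastically dominates $\chi^2_k$. This proves the claim.

With $s=1-\tau$, we have $U^{(k)}/\sigma=sY+\sqrt s\,z'$, where $z'$ is standard normal and independent of $(\tau,y)$. Moreover,

$$s^2Z+sk=Z-k-(1+s)\rho,\qquad E_x\big[(1-s^{3/2})^2\langle Y,z'\rangle^2\big]\le\tfrac94E_x\tau Z\le Ck.$$

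Hence $|U|^2/\sigma^2=Z-k+2\langle Y,z'\rangle+O(\sqrt k)$. Substituting $Y_j=x_j/\sigma+z_j$ gives (4.1), with remainder $O(\sigma^2\sqrt k+k^{1-2p})=O(\varepsilon_{1/2})$. ∎
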